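# Technical Note—Sharp Minimax Bounds for Simple Recourse under Exact or Approximate Log-Concavity

Claude

*Autonomous unpublished manuscript*

We find the largest value of $E(X-x)^+$ when $X$ has known mean and variance and its distribution lies within a prescribed quadratic Wasserstein distance of the log-concave distributions. The same is done for the $s$-concave distributions, for every $s\le0$. When the distance is unrestricted, the result is the bound of Scarf and Jagannathan. When the distance is zero, a worst case lies in a one-parameter family built from truncated exponential or Pareto distributions. For standardized log-concave $X$, the bound decays like $e^{-x-1}$ instead of $1/(4x)$. These results give exact convex deterministic equivalents for simple recourse programs in which the information is specified row by row.

A PLANNER who knows only that a random variable $X$ has mean 0 and variance 1 can rely on the sharp inequality

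$$E(X-x)^+\le\max_{0\le p\le1}\{[p(1-p)]^{1/2}-px\}=[(1+x^2)^{1/2}-x]/2. \tag{1}$$

It goes back to Scarf [14] and is Theorem 1 of Jagannathan [8], who also treats symmetric and nonnegative variables and applies the results to linear programs. For a recent account see [10, Section 6.5]. Equality in (1) requires a two-point distribution, whereas most distributions used for demands and yields are log-concave or nearly so. In this note we determine exactly how (1) improves as a function of the distance from log-concavity.

Popescu [11] obtains sharp moment bounds for classes that are closed under mixing, such as symmetric or unimodal distributions with a given center. The log-concave class is not of this kind. Fradelizi and Guédon [7], and Chen et al. [5] in the discrete case, reduce log-concave moment problems to piecewise log-linear distributions. Their bounds on the number of pieces grow with the number of constraints. Eskenazis, Nayar and Tkocz [6] solve the symmetric problem when the objective is itself a moment, and truncated exponentials already appear in the probability bounds of Barlow and Marshall [1]. We know of no earlier sharp form of (1) for the log-concave class or its neighborhoods. For this objective we show that one piece suffices under any number of upper bounds on convex moments.

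We borrow three ideas. The comparison by sign changes is that of Karlin and Novikoff [9]. The treatment of quantile functions as vectors in a Hilbert space is developed by Rychlik [13]. Bernard, Pesenti and Vanduffel [2] obtain worst cases in a Wasserstein ball around a *single* distribution by combining its quantile function with a weight function, and we use the same combination.

Section 1 proves the main bound, Theorem 2. For distance zero it also gives symmetric and nonnegative versions and, when $s>-1/2$, the sharp lower bound. Section 2 applies the main bound to programs with random RHS elements, and Section 3 to programs with random $a_{ij}$ elements.

## 1. PRELIMINARY RESULTS

Fix a real number $s\le0$ and put $\kappa=1-s$. A distribution $P$ on $R^n$ is *$s$-concave* if

$$P(\lambda A+(1-\lambda)B)\ge[\lambda P(A)^s+(1-\lambda)P(B)^s]^{1/s}$$

for $0<\lambda<1$ and all compact $A,B$ of positive probability. For $s=0$ the right side is the weighted geometric mean, and $P$ is log-concave. Point masses are $s$-concave, and affine maps preserve the property. Student and Pareto distributions with tail index $\nu$ are $(-1/\nu)$-concave.

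Borell [4] proves that a distribution with $n$-dimensional support is $s$-concave if and only if it has a density $f$ on a convex set with $f^{s/(1-ns)}$ convex there ($\log f$ concave, if $s=0$). For $n=1$ this says that the quantile function $Q$ satisfies

$$Q'(u)=h(u)^{-\kappa},\qquad h\text{ positive and concave on }(0,1). \tag{2}$$

Indeed, with $\gamma=s/\kappa$, the function $h=f(Q)^{1/\kappa}$ has derivative $\kappa^{-1}(f^\gamma/\gamma)'(Q)$, where $f^\gamma/\gamma$ means $\log f$ if $s=0$. See also [3].

Write $Y\le_{cx}X$ if $Eg(Y)\le Eg(X)$ for every convex $g$. We use the following standard criterion [15, Sections 3.A and 4.A]. Let $X$ and $Y$ be integrable, with quantile functions $Q$ and $R$, and suppose that

$$\int_v^1(Q-R)\,du\ge0\qquad(0\le v\le1). \tag{3}$$

Then $Eg(Y)\le Eg(X)$ for every nondecreasing convex $g$. If the means are also equal, then $Y\le_{cx}X$.

For $0\le\theta\le1$ put

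$$\ell_\theta(u)=(1-\theta)u+\theta(1-u),\qquad Q_\theta(u)=\int_{1/2}^u\ell_\theta(v)^{-\kappa}\,dv.$$

Call a distribution *elementary* if its quantile function is $a+bQ_\theta$ with $b\ge0$. By (2), it is $s$-concave. The value $\theta=1/2$ gives the uniform distribution, and $\theta=1$ gives the exponential ($s=0$) or a Pareto distribution ($s<0$). Values between $1/2$ and $1$ give truncations of the latter two, and values below $1/2$ give mirror images.

**THEOREM 1.** *Let $X$ be $s$-concave with finite mean, and let $x$ be real. There is an elementary $Y\le_{cx}X$ with $E(Y-x)^+=E(X-x)^+$ and $\Pr(Y>x)=\Pr(X>x)$.*

*Proof.* Let $q=\Pr(X\le x)$. If $q$ is 0 or 1, take $Y=EX$. Otherwise (2) holds and $Q(q)=x$. For a positive function $g$ define

$$A(g)=\int_0^q u\,g^{-\kappa}\,du,\qquad B(g)=\int_q^1(1-u)\,g^{-\kappa}\,du,\qquad H(g)=B(g)/A(g).$$

By Fubini's theorem, $A(h)=E(x-X)^+$ and $B(h)=E(X-x)^+$. Both are finite and positive.

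Since $h$ is concave and positive, $h/\ell_1$ is nondecreasing. Hence $h$ lies below a multiple of $\ell_1$ on $(0,q)$ and above the same multiple on $(q,1)$. This gives $H(h)\le H(\ell_1)$. In the same way $H(h)\ge H(\ell_0)$.

The map $\theta\mapsto H(\ell_\theta)$ is continuous from $[0,1]$ to $[0,\infty]$. At the endpoints this follows by monotone convergence, applied to $\ell_\theta/\theta$ and to $\ell_\theta/(1-\theta)$. Therefore some positive multiple $\ell$ of some $\ell_\theta$ satisfies

$$A(\ell)=A(h),\qquad B(\ell)=B(h). \tag{4}$$

Let $Y$ have the quantile function $R(u)=x+\int_q^u\ell^{-\kappa}$. Then $Y$ is elementary and has the two stated equalities. By (4), the difference $\Delta=Q-R$ has integral zero over each of $(0,q)$ and $(q,1)$.

Also by (4), $h-\ell$ vanishes at some $u_1\in(0,q)$ and at some $u_2\in(q,1)$. Being concave, it is nonnegative on $[u_1,u_2]$ and nonpositive outside. Thus $\Delta$ is nonincreasing on $[u_1,u_2]$ and nondecreasing on each of the two remaining intervals. Since $\Delta(q)=0$, on each of $(0,q)$ and $(q,1)$ the function $\Delta$ is first nonpositive and then nonnegative. This proves (3), with equality at $v=0$. ∎

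**COROLLARY 1.1.** *Prescribe the mean of $X$ and any collection of constraints $Eg_j(X)\le c_j$, with each $g_j$ convex. The supremum of $E(X-x)^+$ over the feasible $s$-concave distributions equals the supremum over the feasible elementary ones.*

Bounds on the support, the variance, the semivariances and the absolute moments of order at least one are all of this form.

We now fix the variance. Norms, inner products and angles refer to $L^2(0,1)$. A function is *standardized* if it has integral 0 and norm 1. Let $\Theta=\{\theta:Q_\theta\in L^2\}$, and let $Z_\theta$ be the standardized version of $Q_\theta$.

Because $\ell_\theta\ge\min(u,1-u)$, all the $|Q_\theta|$ lie below one function that is bounded on each $[\epsilon,1-\epsilon]$. If $s>-1/2$, this function is square integrable and $\Theta=[0,1]$. If $s\le-1/2$, then $\Theta=(0,1)$. In both cases $Z_\theta$ is continuous on $\Theta$ as an element of $L^2$.

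In the second case, let $\theta$ tend to 0 or 1. Fatou's lemma gives $\|Q_\theta\|\to\infty$, while $\int|Q_\theta|\le C_\epsilon+(2\epsilon)^{1/2}\|Q_\theta\|$. Hence

$$\int|Q_\theta|\,du\,\big/\,\|Q_\theta\|\to0,\qquad\int|Z_\theta|\,du\to0. \tag{5}$$

For $0<p<1$ let $J_p=(1_{(1-p,1)}-p)/[p(1-p)]^{1/2}$, the quantile function of a standardized two-point distribution. Define the angle $\omega(p)$ by

$$\cos\omega(p)=\max_{\theta\in\Theta}\langle Z_\theta,J_p\rangle. \tag{6}$$

Each $Z_\theta$ is continuous and strictly increasing, so these inner products lie in $(0,1)$. The maximum exists by continuity and (5), and $0<\omega(p)<\pi/2$.

The quadratic Wasserstein distance between two distributions on the line is the $L^2$ distance between their quantile functions. For $\sigma>0$ and $0\le\delta\le1$, let $\Gamma(\mu,\sigma;s,\delta)$ consist of the distributions with mean $\mu$ and variance $\sigma^2$ whose distance from the set of $s$-concave distributions is at most $\delta\sigma$. The point mass at $\mu$ is at distance $\sigma$, so $\delta=1$ imposes no restriction. Put $K(0)=K(1)=0$ and

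$$K(p)=[p(1-p)]^{1/2}\cos\big[(\omega(p)-\arcsin\delta)^+\big],\qquad G(x)=\max_{0\le p\le1}\{K(p)-px\}.$$

**THEOREM 2.** *For every $s\le0$, $0\le\delta\le1$ and real $x$,*

$$\max_{F\in\Gamma(\mu,\sigma;s,\delta)}\int_x^\infty(t-x)\,dF(t)=\sigma\,G\big((x-\mu)/\sigma\big).$$

*Proof.* We may take $\mu=0$ and $\sigma=1$. If $X$ has quantile function $Q$, then

$$E(X-x)^+=\max_{0\le p\le1}\Big\{\int_{1-p}^1Q\,du-px\Big\}. \tag{7}$$

For $0<p<1$ the integral equals $[p(1-p)]^{1/2}\langle Q,J_p\rangle$. We show that its maximum over the class is $K(p)$. Write $\omega=\omega(p)$ and $\phi=\arcsin\delta$.

Let $Z$ be any standardized $s$-concave quantile function. Apply Theorem 1 at the threshold $Z(1-p)$. The resulting elementary distribution is nondegenerate, with mean 0 and variance at most 1. Its quantile function is therefore $bZ_\theta$, with $0<b\le1$ and $\theta\in\Theta$. The two equalities in Theorem 1 show that $Z$ and $bZ_\theta$ have the same integral over $(1-p,1)$. Thus $\langle Z,J_p\rangle=b\langle Z_\theta,J_p\rangle\le\cos\omega$, that is,

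$$\angle(Z,J_p)\ge\omega. \tag{8}$$

Now let $Q$ be any standardized quantile function. Since $Q$ and $Z$ are nondecreasing, $\langle Q,Z\rangle\ge0$. The distance from $Q$ to $\{a+bZ:a\in R,\ b\ge0\}$ is then $\sin\angle(Q,Z)$. So $Q$ belongs to the class if and only if $\inf_Z\angle(Q,Z)\le\phi$. For such $Q$, (8) and the triangle inequality for angles give $\angle(Q,J_p)\ge(\omega-\phi)^+$. Hence $\int_{1-p}^1Q\le K(p)$.

For equality, let $\theta$ attain (6), put $\psi=\min(\phi,\omega)$, and take

$$Q^*=[\sin(\omega-\psi)\,Z_\theta+\sin\psi\,J_p]/\sin\omega. \tag{9}$$

This function is nondecreasing and standardized. It makes the angle $\psi\le\phi$ with $Z_\theta$ and the angle $\omega-\psi$ with $J_p$. It therefore belongs to the class and attains $K(p)$.

By Schwarz's inequality it now follows that $|K(p)-K(p')|\le|p-p'|^{1/2}$, so the maximum defining $G$ exists. By (7), $G(x)$ is an upper bound. It is attained by (9) for a maximizing $p$, or by every member of the class if that $p$ is 0 or 1. ∎

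For $\delta=1$ the cosine equals 1, and Theorem 2 is (1).

**COROLLARY 2.1.** *Over the $s$-concave distributions with mean 0 and variance 1, the maximum of $E(X-x)^+$ is $\max_{\theta\in\Theta}\int_0^1(Z_\theta-x)^+du$, which is $G(x)$ for $\delta=0$. In the log-concave case, for $x\ge0$,*

$$G(x)=\sup_{\tau\ne0}\frac{e^{\tau r}-1-\tau r}{\tau v\,(e^\tau-1)},\qquad G(-x)=G(x)+x, \tag{10}$$

*where*

$$m=\frac1\tau-\frac1{e^\tau-1},\qquad v=\Big[\frac1{\tau^2}-\frac{e^\tau}{(e^\tau-1)^2}\Big]^{1/2},\qquad r=(1-m-xv)^+.$$

*For $s=0$ and $x\to\infty$, we have $G(x)\sim e^{-x-1}$ if $\delta=0$, and $G(x)\sim\delta^2/(4x)$ if $\delta>0$.*

*Proof.* For $\delta=0$, $K(p)=\max_\theta\int_{1-p}^1Z_\theta$. Interchanging the two maxima and using (7) gives the first statement.

For $s=0$ and $0<\theta<1$, $Z_\theta$ is obtained by standardizing the density proportional to $e^{-\tau t}$ on $[0,1]$, where $e^\tau=\theta/(1-\theta)$. This density has mean $m$, standard deviation $v$ and upper tail $(e^{\tau(1-t)}-1)/(e^\tau-1)$. Integrating the tail gives the first formula in (10), the omitted values of $\theta$ being limits. Reflection gives the second.

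The quotient $(1-m)/v$ is bounded when $\tau$ is bounded above, and is asymptotic to $\tau$ as $\tau\to\infty$. For large $x$, then, $r>0$ forces $\tau\ge x/2$. In this range $\tau m$ and $\tau v$ are both $1+O(\tau^2e^{-\tau})$. The fraction in (10) is thus at most

$$e^{-\tau m-x\tau v}/[\tau v(1-e^{-\tau})]=e^{-x-1}(1+o(1)).$$

Letting $\tau\to\infty$ in (10) shows that $G(x)\ge e^{-x-1}$.

Still with $\delta=0$, the inequality $K(p)\le G(x)+px$ at $x=\log(1/p)$ gives $K(p)=o(p^{1/2})$. Hence $\omega(p)\to\pi/2$ as $p\to0$. For $\delta>0$ it follows that $K(p)\sim\delta p^{1/2}$. Only $p<x^{-2}$ can make $K(p)-px$ positive, and $\max_p(\delta p^{1/2}-px)=\delta^2/(4x)$. This proves the last statement. ∎

The following rounded numerical values illustrate the gain.

| $x$ | 0 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Bound (1) | 0.500 | 0.309 | 0.207 | 0.118 | 0.081 |
| Bound (10) | 0.433 | 0.241 | 0.139 | 0.050 | 0.018 |

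**COROLLARY 2.2.** *For $\theta\in\Theta$ with $\theta\ge1/2$, let $W_\theta=(Q_\theta-Q_\theta(0))/\|Q_\theta-Q_\theta(0)\|$. For $x\ge0$, the supremum of $E(X-x)^+$ over the symmetric $s$-concave distributions with mean 0 and variance 1 is*

$$\tfrac12\sup_{\theta\in\Theta,\ \theta\ge1/2}\int_0^1(W_\theta-x)^+du.$$

*Proof.* The density belonging to $W_\theta$ is nonincreasing on an interval starting at 0. Attaching a fair random sign therefore gives a member of the class.

Conversely, let $X$ be in the class, so that $E(X-x)^+=\frac12E(|X|-x)^+$. The quantile function $Q$ of $|X|$ satisfies (2), with $Q(0)=0$ and $h$ nonincreasing. Both sides of the assertion are Lipschitz in $x$, so we may assume $x>0$. We may also assume $q=\Pr(|X|\le x)<1$.

Repeat the proof of Theorem 1 for $|X|$, now with $A(g)=\int_0^qg^{-\kappa}du$. Since $h$ is nonincreasing, $H(h)\ge H(\ell_{1/2})$, so (4) can be met with $\theta\ge1/2$. The equation $A(\ell)=A(h)=x$ gives $R(0)=0$. On $[0,q]$ the difference $\Delta$ rises and then falls, and it vanishes at both ends, so it is nonnegative. On $(q,1)$ the argument is unchanged.

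Thus (3) holds, and $\|R\|\le\|Q\|=1$. It follows that $R\le W_\theta$, and so $E(|X|-x)^+=\int(R-x)^+\le\int(W_\theta-x)^+$. ∎

**COROLLARY 2.3.** *Let $\mu,\sigma>0$. A nonnegative $s$-concave $X$ with mean $\mu$ and variance $\sigma^2$ exists if and only if $(1+2s)\sigma^2\le\mu^2$. The supremum of $E(X-x)^+$ over such $X$ is then*

$$\sup\Big\{\int_0^1(\mu+\sigma Z_\theta-x)^+du:\ \theta\in\Theta,\ \mu+\sigma Z_\theta(0+)\ge0\Big\}.$$

*Proof.* For positive $\theta\in\Theta$, let $R_\theta$ be the multiple of $Q_\theta-Q_\theta(0)$ that has mean $\mu$. If $\theta'>\theta$, then $R'_{\theta'}/R'_\theta$ is increasing. The difference $R_{\theta'}-R_\theta$ vanishes at 0 and has integral zero, so it is first nonpositive and then nonnegative. By (3), $R_\theta$ increases with $\theta$ in the order $\le_{cx}$.

The variance of $R_\theta$ is continuous in $\theta$. If $s>-1/2$, it equals $\mu^2/(1+2s)$ at $\theta=1$. If $s\le-1/2$, it tends to infinity as $\theta\to1$, by (5).

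Let $X$ be in the class, and suppose $s>-1/2$. Then $Q(0+)\ge0$ and $Q'/R_1'$ is nonincreasing, so $Q-R_1$ is first nonnegative and then nonpositive. By (3), $\sigma^2\le\mu^2/(1+2s)$. This proves that the stated condition is necessary; for $s\le-1/2$ it holds automatically.

Assume the condition. By Theorem 1 we can replace $X$ by a nonnegative quantile function $\mu+bZ_\theta$, with $0\le b\le\sigma$ and $\theta>0$, without changing the objective. Increase $b$ until either $b=\sigma$ or the lower endpoint reaches 0. In the second case we have arrived at $R_\theta$, and we increase $\theta$ until the variance is $\sigma^2$. Both steps go upward in the order $\le_{cx}$, which proves the formula. Starting from $b=0$ and $\theta=1/2$ proves existence. ∎

The argument of Theorem 1 can also be reversed. For $0<w<1$ put $t_w(u)=\min\{u/w,(1-u)/(1-w)\}$, and put $t_0=\ell_1$ and $t_1=\ell_0$. For $s>-1/2$ let $T_w$ be the standardized quantile function whose derivative is proportional to $t_w^{-\kappa}$. When $s=0$ these are the asymmetric Laplace distributions and their exponential limits.

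**COROLLARY 2.4.** *If $-1/2<s\le0$, the minimum of $E(X-x)^+$ over the $s$-concave distributions with mean 0 and variance 1 is $\min_{0\le w\le1}\int_0^1(T_w-x)^+du$.*

*Proof.* Since $t_w\ge\min(u,1-u)$, dominated convergence shows that $T_w$ and $H(t_w)$ are continuous in $w$.

Suppose $0<q=\Pr(X\le x)<1$. As in Theorem 1, some multiple $\ell$ of some $t_w$ satisfies (4). The set $\{h\le\ell\}$ is an interval, because $h(u)/u$ is nonincreasing and $h(u)/(1-u)$ is nondecreasing. By (4), it contains a point on each side of $q$. All the signs in the proof of Theorem 1 are therefore reversed, and $X\le_{cx}Y$. The quantile function of $Y$ is $bT_w$ with $b\ge1$, so

$$E(X-x)^+=\int(bT_w-x)^+du\ge\int(T_w-x)^+du.$$

If $q=1$, Corollary 2.3 applied to $x-X$ gives $x\ge(1+2s)^{1/2}$. This number is the upper endpoint of $T_1$, so both sides vanish. The case $q=0$ follows by reflection. ∎

*Remark 1.* The search in (6) is simple: any stationary point $\theta\in(0,1)$ of $\rho(\theta)=\langle Z_\theta,J_p\rangle$ is a global maximizer, and there is at most one.

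To see this, put $D(u)=\int_u^1[J_p-\rho(\theta)Z_\theta]$. At a stationary point the integrand is orthogonal to $1$, $Q_\theta$ and $\partial Q_\theta/\partial\theta$. Integration by parts shows that $D\ell_\theta^{-\kappa-1}$ is orthogonal to all affine functions. Since $D$ vanishes at 0 and 1 and is strictly convex on each side of $1-p$, the set $\{D>0\}$ is a nonempty interval.

For another $\theta'\in(0,1)$, the function $\ell_\theta^{\kappa+1}\ell_{\theta'}^{-\kappa}$ is convex. Subtracting the line that agrees with it at the ends of that interval gives $\int DZ'_{\theta'}\le0$. Hence $\rho(\theta')\le\rho(\theta)\langle Z_\theta,Z_{\theta'}\rangle<\rho(\theta)$.

*Remark 2.* The maximum in (1) is attained only at $p_x=[1-x(1+x^2)^{-1/2}]/2$. Thus $G(x)$ is strictly smaller than (1) exactly when $\delta<\sin\omega(p_x)$. For $p=1/2$, symmetry makes $\theta=1/2$ stationary, so $\omega(1/2)=\pi/6$. At $x=0$ the improvement is therefore strict exactly when $\delta<1/2$.

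## 2. SIMPLE RECOURSE, RANDOM RHS ELEMENTS

From now on $x$ denotes the decision vector, restricted to a convex polyhedron $S$. The simple recourse problem of [8] is

$$\min_{x\in S}\ c'x+E\sum_{i=1}^m[\alpha_i(b_i-a_i'x)^++\beta_i(a_i'x-b_i)^+],\qquad\alpha_i+\beta_i\ge0. \tag{11}$$

Suppose the $a_i$ are fixed, and all that is known about $b_i$ is that its distribution belongs to $\Gamma(\bar b_i,\sigma_i;s_i,\delta_i)$. Let $K_i$ and $G_i$ be the functions of Section 1 for $(s_i,\delta_i)$.

The $i$th penalty equals $\beta_i(a_i'x-b_i)+(\alpha_i+\beta_i)(b_i-a_i'x)^+$. Taking the $b_i$ independent attains the worst cases of all rows at once. By Theorem 2, the minimax solutions of (11) are exactly the optimal solutions of the convex separable program

$$\min\ c'x+\sum[\beta_iy_i+(\alpha_i+\beta_i)\sigma_iG_i(y_i/\sigma_i)]$$

$$a_i'x-y_i=\bar b_i,\quad i=1,\cdots,m,\quad x\in S.$$

Products of log-concave distributions are log-concave. With $G_i$ given by (10), this program is therefore also exact when the vector $b$ is known to be jointly log-concave, with given means and variances and unspecified correlations.

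## 3. RANDOM $a_{ij}$ ELEMENTS

Let $V$ be positive definite. Denote by $\Gamma_n(\bar a,V;s,\delta)$ the class of random $n$-vectors $a$ with mean $\bar a$ and covariance matrix $V$ that can be coupled with an $s$-concave vector $\zeta$ so that

$$\delta^2V-E(a-\zeta)(a-\zeta)'\quad\text{is positive semidefinite.}$$

For $\delta=0$ this means that $a$ is $s$-concave. For $\delta=1$ it is no restriction, and the reduction to one dimension is then the projection property of Popescu [12]. For smaller $\delta$ we must also preserve the shape of the distribution.

**THEOREM 3.** *For $s\le0$, $0\le\delta\le1$, every vector $x$ and every real $b$,*

$$\max_{a\in\Gamma_n(\bar a,V;s,\delta)}E(a'x-b)^+=\max_{0\le p\le1}\{K(p)(x'Vx)^{1/2}-p(b-\bar a'x)\}.$$

*Proof.* The case $x=0$ is trivial, so let $\sigma=(x'Vx)^{1/2}>0$. The variable $\zeta'x$ is $s$-concave and $E(a'x-\zeta'x)^2\le\delta^2\sigma^2$. Hence the distribution of $a'x$ lies in $\Gamma(\bar a'x,\sigma;s,\delta)$, and Theorem 2 gives the upper bound.

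For equality it is enough to realize each distribution (9) as that of $(a-\bar a)'x/\sigma$. Let $U$ be uniform on $(0,1)$, and let $W$ be independent of $U$ and uniform on $[-1,1]^{n-1}$. Put $Z=Z_\theta(U)$. By the definition of $Q_\theta$, we have $\ell_\theta(U)^s=g(Z)$ for an affine function $g$. It is positive on the range of $Z$, and constant when $s=0$.

Put $\eta=\lambda g(Z)W$, choosing $\lambda>0$ so that the coordinates of $\eta$ have variance 1. The vector $(Z,\eta)$ is carried by the convex set on which $z$ lies in the range of $Z$ and $|\eta_j|\le\lambda g(z)$ for all $j$.

If $s<0$, the density of $Z$ is proportional to $g^{1/s-1}$. The joint density is then proportional to $g^{1/s-n}$, and its power $s/(1-ns)$ is affine. If $s=0$, the joint density is a product of log-concave densities. In both cases $(Z,\eta)$ is $s$-concave by Borell's criterion.

Choose a square matrix $L$ with $LL'=V$ and $L'x=\sigma e_1$, where $e_1$ is the first unit vector, and set

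$$a=\bar a+L\begin{pmatrix}Q^*(U)\\ \eta\end{pmatrix},\qquad\zeta=\bar a+L\begin{pmatrix}Z\cos\psi\\ \eta\end{pmatrix}.$$

Given $U$, the coordinates of $\eta$ are independent with mean zero. Hence $a$ has mean $\bar a$ and covariance matrix $V$. The vector $\zeta$ is $s$-concave, and

$$E(a-\zeta)(a-\zeta)'=(\sin^2\psi)\,Le_1e_1'L'.$$

Since $\sin\psi\le\delta$, the vector $a$ belongs to the class. Finally, $(a-\bar a)'x=\sigma Q^*(U)$. ∎

Return to (11), now with $b_i$ fixed and $a_i\in\Gamma_n(\bar a_i,V_i;s_i,\delta_i)$, the dependence between rows being unspecified. The $i$th penalty equals $\alpha_i(b_i-a_i'x)+(\alpha_i+\beta_i)(a_i'x-b_i)^+$. Theorem 3 gives the exact deterministic equivalent

$$\min\ c'x+\sum\Big\{\alpha_iy_i+(\alpha_i+\beta_i)\max_{0\le p\le1}[K_i(p)(x'V_ix)^{1/2}-py_i]\Big\}$$

$$\bar a_i'x+y_i=b_i,\quad i=1,\cdots,m,\quad x\in S.$$

This program is convex because $K_i\ge0$. The function $K_i$ depends only on $s_i$ and $\delta_i$, so it can be tabulated once for all dimensions and all data. When every $\delta_i=1$, the inner maximum is $[(x'V_ix+y_i^2)^{1/2}-y_i]/2$, and we recover the program of [8, Section 3].
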